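# Tracing a Planar Boundary With $k$ Mobile Sensors in Time $2n/k+O(D)$

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much faster a team of mobile sensors can estimate a boundary than one sensor can. The setting is a static, bounded level set on the planar grid with connected inside and outside. Sensors may fly anywhere and obtain one noiseless label per step. The Cut Pursuit algorithm uncovers a boundary of $n$ cut edges in at most $2n$ steps, but it finds each edge from the previous one. We show that $k$ sensors starting together on the boundary can uncover it in $2n/k+O(D)$ rounds, where $D$ is its unknown diameter. Both terms are needed in the worst case. On every instance, the time is within an absolute constant factor of that of a team that knows the boundary and only has to sample it. If sensors communicate only when they meet, $(2+\varepsilon)n/k+O(D/\varepsilon)$ rounds suffice. The same bounds hold for aerial exploration of a static connected grid region, which improves the competitive ratio of that problem from $O(k/\log k)$ to $O(1)$. In three dimensions, by contrast, there are level sets on which $k$ sensors are at most a constant factor faster than one.**

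***Index Terms*—Boundary estimation, multi-robot systems, online exploration, competitive analysis.**

## I. Introduction

The perimeter of a wildfire or a spill can be far longer than the region is wide. A single aerial vehicle then spends much more time following the perimeter than it would need to cross the region, and it is natural to send several.

Stalley, Wang, Dasarathy, and Lipor [1] model this task on a grid. A *cut edge* joins two vertices on opposite sides of the boundary, and their Cut Pursuit (CuP) algorithm passes from one cut edge to the next in at most two steps. The procedure is sequential. A second sensor can follow the boundary in the opposite direction, but a third has nowhere to start. We ask whether $k$ sensors can nevertheless divide the time of CuP by $k$.

There are two difficulties. Sensors must spend samples searching for new places to start. They must also be moved as the work in different areas runs out, and they do not know in advance where the work lies. In the related problem of exploring a tree, the second difficulty alone forces a loss that grows with $k$ [4].

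In this work, we show that in the plane, when both sides of the boundary are connected, these two costs total only $O(D)$ steps per sensor. Our algorithm gives each sensor a square and subdivides a square only when a second sensor enters it. Under a $5\times5$ subdivision, our bound on the number of reassignments grows by a factor below $4$ per level, while their cost falls by a factor of $5$. The overhead is therefore a convergent series. We extend the method to face-to-face communication and to regions with holes, prove a matching lower bound, and show that no such guarantee is possible in three dimensions.

## II. Problem Formulation & Related Work

We use the model of [1], scaled so that cells have side $1$. An unknown labeling $g:\mathbb Z^2\to\{0,1\}$ defines the level set $B=\{v:g(v)=1\}$. The cut set $C$ consists of the grid edges whose endpoints have different labels, and $\partial C$ is the set of these endpoints. Let $n=|C|$, and let $D$ be the diameter of $\partial C$ in the maximum norm.

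*Assumption 1:* The set $B$ is finite and nonempty, and both $B$ and its complement induce connected subgraphs of the grid.

This is the assumption of [1] for a level set lying inside the sampling region, with label $0$ assigned outside that region. It makes $C$ a minimal cut. By planar duality, the cells bordering cut edges then form a simple cycle $\Gamma$ of length $n$. Each such cell has exactly two cut edges, which it shares with its two neighbors on $\Gamma$.

A team of $k$ sensors starts at an endpoint of a known cut edge, without knowing $n$ or $D$. In one *step*, a sensor moves to an adjacent vertex or stays, and samples the label there. This unit cost is appropriate when a sample and a move take comparable time, as they do in the experiments of [1]. The team *uncovers* $C$ by sampling every vertex of $\partial C$. Our algorithms also detect when they are done.

In each *round*, a schedule activates a nonempty set of sensors, each of which takes one step. The schedule is *synchronous* if all sensors are always active. With *radio* communication, all data are shared after each round. With *face-to-face* communication, sensors have distinct identifiers and exchange data only when they occupy the same vertex. All implied constants below are absolute.

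Each vertex meets at most four cut edges, so $|\partial C|\ge n/2$. Also, some vertex of $\partial C$ is at distance at least $D/2$ from the start. Hence even a team that knows $B$ needs

$$\Omega(n/k+D)\tag{1}$$

rounds to uncover $C$. The *competitive ratio* of an algorithm is the worst-case ratio of its synchronous time to the optimal time of such an informed team.

### A. Related Work

CuP [1] builds on the $S^2$ active learning algorithm [2] and uses one sensor. Several vehicles track a boundary in [7], and two robots sketch one with asymptotically optimal distance and rotation in [8]. We know of no earlier guarantee that gives a speedup proportional to the team size for boundaries satisfying only Assumption 1.

The closest work is that of Sung, Dixit, and Tokekar [9], in which aerial robots must visit an unknown connected set of cells and are allowed to leave it. For a static region they obtain the competitive ratio $2(k+\lfloor\log k\rfloor)/(1+\lfloor\log k\rfloor)$, the best we know of for that problem. Theorem 3 replaces it by a constant.

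Collective tree exploration was introduced in [3], and its competitive ratio is $\Omega(\log k/\log\log k)$ [4]. Cosson and Massoulié [5] recently showed that $2n+O(k\Delta\log^2k)$ moves suffice for a tree with $n$ nodes and depth $\Delta$, under any schedule. The factor $\log^2k$ is optimal in that model. These results do not help here, since the depth measured along $\Gamma$ is about $n/2$. Our bound has the same form, with the straight-line diameter in place of the depth and with no logarithm. For grids with rectangular obstacles, Ortolf and Schindelhauer [6] give a ratio polylogarithmic in the grid size and show that no constant ratio is possible.

Several of our ingredients are known. Gavoille et al. [10] use the borders of nested squares as separators for an unknown connected set, and use growing squares to bound its extent. Dividing a task only when another worker is free is lazy task creation [11]. Even division among unfinished subtrees appears in [3], and a logarithmic bound for least-loaded reassignment appears in [12]. What we add is a tracing routine that survives repeated subdivision without retracing, and a subdivision for which the reassignment costs converge.

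## III. Algorithm Description & Analysis

In this section, we describe the algorithm, which we call TeamCuP. A *square* is an $s\times s$ block of cells, and its *perimeter* is the cycle of $4s$ grid edges around it.

*The squares.* Let $R_0$ be a cell bordering the initial cut edge, and let $R_i$ be the concentric square of side $5^i$. Every sensor walks around the perimeters of $R_1,R_2,\dots$ in turn, until some sensor finds the first square $R_h$ whose perimeter has no cut edge. Since $\Gamma$ is connected, it lies in $R_h$. The perimeter of $R_{h-1}$ has a cut edge, so $5^{h-1}\le2D+1$. This stage therefore takes $O(D)$ steps per sensor, and all sensors remain in $R_h$.

Call $Q_0=R_h$ the *root*. Each square larger than a cell has $25$ equal *children*, so a square at depth $j$ has side $s_j=5^{h-j}$, with $s_0=O(D)$. The cycle $\Gamma$ crosses the perimeter of the central child $R_{h-1}$. Hence no square below the root contains all of $\Gamma$.

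*The CuP move* [1]. Suppose that both endpoints of a cut edge $ab$ have been sampled and that a sensor is at $b$. Let $a,b,x,y$ be the corners of a bordering cell in cyclic order. The sensor steps to $x$. If $g(x)\ne g(b)$, the other cut edge of the cell is $bx$. Otherwise it steps to $y$, and the other cut edge is $xy$ or $ya$. After at most two steps, the sensor is at an endpoint of the next cut edge, and both endpoints of that edge have been sampled. We then call the cell *traced*.

*Sweeping a square.* Let $Q$ be a square below the root. A *gap* of $Q$ is a maximal run of consecutive untraced cells of $\Gamma$ lying in $Q$. Since $\Gamma\not\subset Q$, a gap is a path bounded by two cut edges, its *ends*. An end either lies on the perimeter of $Q$ or borders a traced cell of $Q$. In the second case we call it *loose*. We will show that $Q$ has at most one loose end when its sweep begins. A sensor in $Q$ sweeps it in three stages.

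1. Walk once around the perimeter. All ends are now known.
2. If there is a loose end, go to it and trace its gap with CuP moves. This leads back to the perimeter.
3. Number the remaining ends $e_1,\dots,e_{2r}$ in order along the perimeter, and call $e_{2i-1}$ and $e_{2i}$ *partners*. Walk around the perimeter once more. On reaching an end $e$ of an untraced gap, trace the gap and follow the perimeter to the partner of its other end. Trace the gap that begins there, and continue in this way until back at $e$. Then resume the walk.

If $Q$ is a single cell, its sweep consists of stage 1 alone, and several sensors may attempt it at once.

*Assigning the sensors.* A square may become *split*, after which its work is done in its children. An unsplit square is *finished* when a sweep of it is completed. A split square is finished when all its children are. The counter $a(Q)$ records how many sensors have *entered* $Q$, in the sense of line 6 below. It starts at zero, except that $a(Q_0)=k$. A sensor that has entered $Q$ belongs to $Q$ until $Q$ is finished.

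**Algorithm 1: TeamCuP.**

```
 1  Find Q0, mark it split, and call Send(σ, Q0) for each sensor σ
 2  while Q0 is not finished do
 3      each active sensor takes a step toward its assigned square
            or, if it has arrived, the next step of its sweep
 4      for each sensor σ whose assigned square is now finished do
 5          Send(σ, the lowest unfinished ancestor), if there is one

    procedure Send(σ, Q)
 6      Q' ← an unfinished child of Q with least a(Q');  a(Q') ← a(Q') + 1
 7      if a(Q') = 1 or Q' is a single cell then assign σ to Q'
 8      else
 9          if Q' is not split then
10              mark Q' split, abort the sweep of its sensor σ', Send(σ', Q')
11          Send(σ, Q')
```

Calls to Send are processed one at a time and take no steps.

### A. Theoretical Results

We first bound the total number of steps. This also bounds the number of samples and the total distance flown.

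*Theorem 1:* Let Assumption 1 hold, and assume radio communication. Under every schedule, TeamCuP uncovers $C$ and stops within $2n+O(kD)$ steps in total. Under the synchronous schedule, it takes at most $2n/k+O(D)$ rounds.

*Proof:* When the root is finished, every cell of $\Gamma$ lies in a finished unsplit square. By Lemma 1 below, all of $\partial C$ has then been sampled.

Let $A_j$ be the sum of $a(Q)$ over the squares of depth $j$. Finding the root takes $O(kD)$ steps. Each later round begins with every sensor assigned to an unfinished square, so each later step is either a sweep step or a step toward an assigned square.

Each entry starts at most one sweep. By Lemma 1, there are at most $2n+16\sum_{j\ge1}A_js_j$ sweep steps.

For the other steps, consider the $\ell_1$ distance from a sensor to the smallest square to which it belongs. This distance is initially zero and stays zero during a sweep. It does not increase when the sensor passes from a finished square to an ancestor. It increases by at most $8s_j$ when the sensor enters a square of depth $j$, since every point of the parent is within $8s_j$ of that square. Each step toward the assigned square lowers it by one. There are thus at most $8\sum_{j\ge1}A_js_j$ such steps.

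Lemma 2 below gives $A_j\le8kH^j$ with $H<4$. Hence

$$\sum_{j\ge1}A_js_j\le8ks_0\sum_{j\ge1}(H/5)^j=O(kD).$$

These bounds hold at every moment of the execution, so the algorithm stops within $2n+O(kD)$ steps. A synchronous round contains $k$ steps. ■

*Lemma 1:* Every sweep begins with at most one loose end in its square. Once a sweep of $Q$ is completed, the endpoints of all cut edges of all cells in $Q$ have been sampled. Completed CuP moves take at most $2n$ steps over the whole execution. A sweep of a square of side $s$, whether completed or aborted, takes at most $16s$ other steps.

*Proof:* The children of the root initially have no traced cells and hence no loose ends. Suppose that a sweep of a square $Q$ larger than a cell begins with at most one loose end. No other sensor traces cells of $Q$ during this sweep. Stage 2 advances the loose end until its gap disappears. Stage 3 traces one gap at a time, from the perimeter to the perimeter. Thus $Q$ has at most one loose end at all times.

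A loose end of a child of $Q$ separates a traced and an untraced cell of $Q$, so it is a loose end of $Q$. Nothing in a child is traced between the splitting of $Q$ and the first entry into that child. The first claim follows by induction on depth.

In stage 3, the gaps and the partner pairs are two perfect matchings on $e_1,\dots,e_{2r}$. Their union is a set of disjoint alternating cycles. Each excursion from the walk follows one such cycle and returns to its start. Every gap is therefore traced, which proves the second claim. For a single cell, stage 1 samples all four corners.

CuP moves are applied only to untraced cells, by one sensor at a time. So at most $n$ of them are completed, and they take at most $2n$ steps.

Reaching and circling the perimeter takes at most $5s$ steps. Reaching the loose end takes at most $2s$, and the second walk takes $4s$. The perimeter arcs from $e_{2i-1}$ to $e_{2i}$, including these two edges, are edge-disjoint. Each is used once, so the trips between partners take at most $4s$ steps. An aborted CuP move wastes at most one step. The total is at most $16s$. ■

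*Lemma 2:* Let $H=\sum_{i=1}^{25}1/i$, so that $3.81<H<3.82$. At all times, $A_j\le8kH^j$ for every $j\ge0$.

*Proof:* Fix a time and a split square $Q$. List the children entered so far as $Q_1,Q_2,\dots$ by the time of their latest entry, most recent first.

Consider the moment just before the latest entry into $Q_i$. The squares $Q_1,\dots,Q_i$ are all unfinished, since each of them is entered afterward. The counter of $Q_i$ equals $a(Q_i)-1$, and it is the least among them. No sensor has left any of these squares, so together they hold at least $i(a(Q_i)-1)$ distinct sensors. All of these belong to $Q$, as does the arriving sensor. Hence $i(a(Q_i)-1)\le a(Q)-1$, and

$$\sum_i\bigl(a(Q_i)-1\bigr)\le H\bigl(a(Q)-1\bigr).\tag{2}$$

Let $X_j$ be the sum of $a(Q)-1$ over the entered squares of depth $j$. By (2), $X_j\le(k-1)H^j$. Every split square below the root has $a(Q)\ge2$. So for each $j\ge0$ there are at most $kH^j$ split squares of depth $j$. For $j\ge1$, at most $25kH^{j-1}$ squares of depth $j$ are therefore entered, and

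$$A_j\le kH^j+25kH^{j-1}\le8kH^j.$$

Finally, $A_0=k$. ■

Since the schedule is arbitrary, Theorem 1 continues to hold if all but one of the sensors stall forever.

The choice of subdivision matters. With $b\times b$ children, the series in the proof converges when $\sum_{i\le b^2}1/i<b$. This fails for the usual quadtree, since $25/12>2$. For $b=5$, the integer $4$ fits between $H$ and $b$, and we now use that room to remove the radio.

*Theorem 2:* Let Assumption 1 hold and let $0<\varepsilon\le1$. Under the synchronous schedule, $k$ sensors with face-to-face communication can deterministically uncover $C$ and gather all their data at one vertex in $(2+\varepsilon)n/k+O(D/\varepsilon)$ rounds.

*Proof:* Call the lower left corner of a square its *post*. The sensors find $Q_0$ together and move to its post in $O(D)$ rounds. Set

$$\lambda=\left\lceil\frac{128}{\varepsilon}\left(\frac54\right)^h\right\rceil,\qquad u_j=4^{h-j}\lambda,\qquad t_j=u_j+64s_j.$$

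Then $s_j\le u_j$, $64s_0\le\varepsilon u_0/2$, and $u_0=O(D/\varepsilon)$. Also,

$$t_j=4\,(t_{j+1}+16s_{j+1}).\tag{3}$$

A *shift* in a square $Q$ of depth $j$ lasts exactly $t_j$ rounds. It begins and ends with all sensors belonging to $Q$ at its post. At the start of a shift, if $Q$ is unsplit, larger than a cell, and holds at least two sensors, it becomes split and any sweep of it is aborted. The shift then proceeds as follows.

- If $Q$ is unsplit, each of its sensors flies to where it last paused its sweep, or begins the sweep if it has none. It performs $u_j$ sweep steps, or fewer if the sweep ends, then returns to the post and waits. The two flights take at most $4s_j$ rounds.
- If $Q$ is split, the shift has four equal *slots*. If $Q$ is finished when a slot starts, its sensors idle through that slot. Otherwise, every sensor of $Q$ that does not belong to an unfinished child enters one by the rule of line 6. The sensors fly to the posts of their children, perform one shift there, and fly back. Each flight is allotted $8s_{j+1}$ rounds, so the four slots fit exactly by (3).

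The team repeats shifts in $Q_0$ until $Q_0$ is finished.

All sensors that have entered $Q$ meet at its post before each slot. They therefore know the counter and status of every child, and everything done in $Q$ since it was first entered. The results of aborted sweeps of ancestors are handed on at the posts of those ancestors. So the procedure needs only face-to-face communication. The proofs of Lemmas 1 and 2 apply unchanged.

Give a sensor $u_j$ credits for each shift it spends at depth $j$. In a split square, these credits are divided equally among the four slots, which supplies the $u_{j+1}$ credits for each shift in a child. In an unsplit square, each sweep step uses one credit. Credits go unused in $Q$, through idle slots or a completed sweep, only during the single shift in which $Q$ becomes finished. This loses at most $a(Q)u_j$ credits. After $N$ shifts in the root, Lemmas 1 and 2 therefore give

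$$kNu_0\le2n+\sum_{j\ge0}A_j(16s_j+u_j)\le2n+136\,ku_0\sum_{j\ge0}(H/4)^j=2n+O(ku_0).$$

The time spent in these shifts is

$$Nt_0\le(1+\varepsilon/2)Nu_0\le(2+\varepsilon)n/k+O(D/\varepsilon).\qquad■$$

Finally, we turn to the static grid problem of [9]. An unknown region $P$ is a finite edge-connected set of cells, possibly with holes. Robots start at a common cell of $P$ and may step between any adjacent cells. A robot sees whether its cell and each of the four neighboring cells belong to $P$. The team must visit every cell of $P$ and return to the start.

*Theorem 3:* Let $P$ have $n\ge2$ cells and diameter $D$. Under the synchronous schedule, this problem can be solved deterministically in $2n/k+O(D)$ rounds with radio communication, and in $(2+\varepsilon)n/k+O(D/\varepsilon)$ rounds with face-to-face communication, for any $0<\varepsilon\le1$. Its competitive ratio is $O(1)$ in both models.

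*Proof:* Replace the perimeter of a square by its *rim*, the outermost ring of cells. Let $R_0$ be the starting cell, and let the root be the first $R_h$ whose rim misses $P$. As before, $P\subset R_h$ and $s_0=O(D)$.

For every square $Q$ below the root, each component of $P\cap Q$ meets the rim of $Q$. If $P\not\subset Q$, this follows from connectedness. If $P\subset Q$, then $Q=R_i$ for some $i<h$, and its rim meets $P$.

It remains to give a sweep with the costs in Lemma 1. Each cell of $P$ is *new*, *open*, or *closed*, and all are initially new. We maintain that the open cells of $Q$ are partitioned into known paths whose ends lie on the rim, except for at most one loose end. A one-cell path has two coinciding ends.

To *clear* a path, the robot starts at one end and treats the path as a depth-first search stack with that end on top. If the top cell has a new neighbor in $P\cap Q$, the robot steps there, opens it, and pushes it. Otherwise it closes and pops the top cell, then steps to the new top if there is one. The robot finishes at the other end of the original path. Each step opens a cell or follows the closing of one, so there are at most $2n$ such steps in the whole execution.

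A sweep first clears the path with the loose end, starting from that end. It then clears the other paths by the partner rule of stage 3, walking along the rim. Last, it circles the rim once more, opening each new cell of $P$ that it meets and clearing it as a one-cell path. The steps outside clearing number at most $16s$, as before. A single-cell square is swept by visiting it.

The stack is always a path whose bottom lies on the rim, so the invariant holds when a sweep is aborted. Restricting the paths to a child creates ends only on the rim of that child, so the invariant passes to the children.

After a completed sweep, no cell of $Q$ is open, no rim cell is new, and no closed cell of $Q$ has a new neighbor in $Q$. Since every component of $P\cap Q$ meets the rim, all of $P\cap Q$ has been visited.

The proofs of Theorems 1 and 2 now apply, and returning takes $O(D)$ rounds. Any team needs at least $\max\{(n-1)/k,\,D/2\}$ rounds, which gives the constant ratio. ■

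## IV. Lower Bounds

By (1), Theorems 1 and 2 give a constant competitive ratio for boundary estimation. In this section, we show that the coefficient $2$ and the additive term in Theorem 1 are both necessary, even if labels may be inferred rather than sampled. We then show that the theorem does not extend to three dimensions.

*Theorem 4:* Let $k\ge20$, $m\ge1$, and $L\ge4m$ be integers. There is a level set satisfying Assumption 1, with $n=\Theta(mL)$ and $D=\Theta(L)$, and a starting edge, with the following property. Every algorithm that always identifies $C$ correctly under Assumption 1 takes at least $2n/k+D/4$ rounds on it.

*Proof:* Let $B$ be the comb consisting of

- the spine $\{0,\dots,4m-3\}\times\{0,1\}$,
- the teeth $\{4i,4i+1\}\times\{2,\dots,L+1\}$ for $0\le i<m$, and
- the handle $\{-L,\dots,-1\}\times\{0\}$.

The sensors start at $(-L,0)$. Here $n=2mL+2L+8m$ and $L\le D\le2L$.

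Let $W=\{-1,\dots,4m-2\}\times\{3,\dots,L\}$. The teeth and the spaces between them have width two. Changing the label of any one vertex of $W$ therefore preserves Assumption 1, and it changes $C$. So every vertex of $W$ must be sampled, and

$$|W|=4m(L-2)=2n-24m-4L\ge2n-10L.$$

No vertex of $W$ can be reached in the first $L$ rounds. The time is thus at least $L+(2n-10L)/k\ge2n/k+L/2$. ■

The definitions of Section II carry over to $\mathbb Z^3$. There, separating a thin plume from its surroundings requires a surface, which is too expensive to sample. The proof below combines a chain argument, in the style of lower bounds for parallel optimization [13], with a bound on what a relay of sensors can gain.

*Theorem 5:* Let $k,m\ge1$ be integers and let $L=96k^4m^2$. There is a random level set $B\subset\mathbb Z^3$ that always satisfies Assumption 1, with $D=\Theta(L)$ and $n=O(mL)$, such that:

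1. One sensor can uncover $C$ in $O(mL)$ rounds.
2. A team of $k$ sensors that knows $B$ can do so in $O(mL/k+L)$ rounds.
3. Every algorithm for $k$ sensors, even with radio and randomization, needs at least $mL$ rounds with probability at least $1/2$.

In particular, taking $m=k$, the competitive ratio in three dimensions is $\Omega(k)$.

*Proof:* Put $\ell=48k^3m^2$ and $w=2\ell$, so that $L=kw$. For $0\le c\le4k$, let $K_c$ be the set of $\ell^3$ points with even coordinates in $[cw,(c+1)w)\times[0,w)^2$. Let $M=4km$, and let $c(0),\dots,c(M)$ run back and forth through $0,1,\dots,4k,4k-1,\dots,0,1,\dots$, making $m$ passes.

Let $p_0$ be the origin, and choose $p_i\in K_{c(i)}$ independently and uniformly for $1\le i\le M$. The *leg* $P_i$ joins $p_{i-1}$ to $p_i$ by changing first $x$, then $y$, then $z$. Set $B=\bigcup_iP_i$. The sensors start at $p_0$, with the cut edge to $(-1,0,0)$.

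The set $B$ is connected, and each of its vertices has at most one odd coordinate. The vertices with at least two odd coordinates form a connected set, which is adjacent to every vertex with exactly one. An all-even vertex outside $B$ has no neighbor in $B$, because all segments have even endpoints. So the complement of $B$ is connected.

We have $D=\Theta(L)$ and $|B|\le4wM+1=O(mL)$. A depth-first search of $B$ that also samples all neighbors proves claim 1. Cutting this walk into $k$ equal pieces proves claim 2.

For claim 3, we first show that the legs are likely to be found in order. Count $p_0$ as sampled in round $0$. For $2\le j\le M$, run the algorithm with the same random bits on

$$B_j=\{p_0\}\cup P_1\cup\dots\cup P_{j-2}.$$

Let $E_j$ be the event that this run samples a vertex of $P_j$ before round $mL$. The run is independent of $P_j$. Each of the three segments of $P_j$ lies on a line determined by two independent uniform coordinates, so a fixed vertex lies on $P_j$ with probability at most $3/\ell^2$. Thus

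$$\Pr\Bigl(\bigcup_jE_j\Bigr)\le M\cdot kmL\cdot\frac3{\ell^2}=\frac{24k^3m^2}{\ell}=\frac12.$$

Suppose that no $E_j$ occurs and that $C$ is uncovered before round $mL$. Let $\tau_i$ be the first round in which the run on $B$ samples a vertex of $P_i\cup\dots\cup P_M$. These times are nondecreasing in $i$. Moreover $\tau_M<mL$, because $P_M$ contains a vertex with odd $x$-coordinate, and such a vertex lies in $\partial C$.

The runs on $B$ and $B_j$ receive the same labels before round $\tau_{j-1}$, so they sample the same vertices through that round. For $j>i$ we have $\tau_i\le\tau_{j-1}$, so no sample in round $\tau_i$ lies on $P_j$. Hence some sensor $\sigma_i$ is on $P_i$ in round $\tau_i$.

Now consider the $4k$ legs of one pass. Starting from its first index $i$, form a block ending at the last index $i'$ of the pass with $\sigma_{i'}=\sigma_i$, and repeat from $i'+1$. Different blocks begin with different sensors, so there are at most $k$ blocks.

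The legs $P_i$ and $P_{i'}$ are at least $(i'-i-2)w$ apart in the $x$ direction. One sensor visits both, so $\tau_{i'}-\tau_i\ge(i'-i-2)w$. The block lengths $i'-i+1$ sum to $4k$, so the pass takes at least $(4k-3k)w=L$ rounds. Summing over the $m$ passes gives $\tau_M\ge mL$, a contradiction. ■

## V. Conclusion

For a static planar level set with connected inside and outside, the $2n$ steps of Cut Pursuit can be shared among $k$ sensors at an overhead of $O(D)$ steps each. The resulting time is optimal in the worst case up to the constant in that overhead. A constant competitive ratio is also achievable with face-to-face communication and for aerial exploration of regions with holes, but not in three dimensions.

The gain appears when the boundary is much longer than its diameter. When $n=O(D)$, one sensor is already within a constant factor of any team. The constants in our overhead bounds are large and have not been optimized, and we have not tested the algorithm on fire data. Reducing these constants and handling a front that moves during the survey remain open.
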